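\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\la}{\lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\ud}{\underline{d}}
\newcommand{\Fd}{\FF[\la]^{m\times(m+n)}_{\ud}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Genericity of minimal bases with given row degrees:\\
A short proof by separating poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
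Dopico and Van Dooren proved that a generic real or complex $m\times(m+n)$
polynomial matrix with row degrees at most $d_1,\ldots,d_m$ has
full-trimmed-Sylvester-rank. It is therefore a minimal basis with exactly these
row degrees, and its right minimal indices add up to $\sum_i d_i$ and differ by
at most one. This paper gives a short proof of their theorem which, apart from
elementary algebra, uses only Forney's classical characterization of minimal
bases. The original proof rests on an existence theorem obtained from polynomial
zigzag matrices. Here the required matrix is found by clearing the denominators
of a rational matrix in which no two entries of the same row or column share a
finite pole. We prove (1) the genericity theorem in its full form, and (2) the
accompanying perturbation bounds for full-trimmed-Sylvester-rank matrices and
their dual minimal bases, the latter with a factor of two removed.
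\end{abstract}

\section{Introduction}\label{sec.intro}

Minimal bases are the polynomial bases of least total degree of a rational
vector space. They have long been used to describe multivariable linear systems
and convolutional codes, and their basic theory can be found in Forney
\cite{For75} and Kailath \cite{Kai80}. Their behavior under perturbations was
studied by Van Dooren and Dopico, first when all the rows obey the same degree
bound \cite{VD} and later when each row has its own bound $d_i$ \cite{DV}. The
central result of the second paper, \cite[Theorem 6.2]{DV}, concerns the real or
complex $m\times(m+n)$ polynomial matrices that obey these bounds. It says that
those with a rank deficient trimmed Sylvester matrix form a proper algebraic
set. All the others are minimal bases with row degrees $d_1,\ldots,d_m$, and
their right minimal indices have sum $\sum_i d_i$ and differ by at most one
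\cite[Theorem 5.3]{DV}.

The difficult word in this statement is ``proper'': for every choice of the
sizes and the degrees, one has to find at least one matrix outside the
exceptional set. In \cite{DV} it is supplied by a theorem of De Ter\'an, Dopico,
Mackey, and Van Dooren \cite{DDMV}, according to which any two lists of
nonnegative integers with equal sums are the row degrees of a pair of dual
minimal bases. That theorem is proved by developing a theory of polynomial
zigzag matrices. The same existence problem has also been solved in the language
of vector bundles on the projective line. Mandal \cite[Section 3]{Man} builds
two matrices of monomials, whose shapes depend on how the partial sums of the
two lists interlace, and checks case by case that their product is zero. Lin and
Lysek \cite[Section 2]{LL} obtain a more general theorem by gluing bidiagonal
blocks. Generic degrees in a related problem, that of relations modulo fixed
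polynomials, are found by Guerrini, Lebreton, and Zappatore \cite{GLZ} through
rank profiles.

The purpose of this paper is to show that one formula can replace these
constructions. Take any table of nonnegative integers $c_{ij}$ whose row sums
are the $d_i$ and whose column sums are the desired minimal indices, and clear
the denominators in each row of
\[
\begin{bmatrix}-I_m & G(\la)\end{bmatrix},\qquad
G(\la)=\left[\frac{1}{(\la-i-j)^{c_{ij}}}\right].
\]
Poles at different points cannot cancel, so all the polynomial null vectors of
the resulting matrix can be read off. The degrees need not be ordered, and there
is no induction, gluing, or distinction of cases. The rest of the proof is
shortened by treating trimmed Sylvester matrices as multiplication maps. In this
way the rank recurrences and the finite rank test for minimality of
\cite[Section 4]{DV} are not needed, and neither is the equality of the degree
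sums of dual minimal bases.

Several ingredients have earlier sources. Obtaining dual bases from left and
right fractions of one rational matrix is classical \cite{For75,Kai80}, as is
the link between Sylvester matrices and minimal indices \cite{BKAK}. Integer
tables with prescribed row and column sums occur as ``balancing data'' in
\cite[Section 2.3]{LL}, where they drive an induction, and linear conditions at
several points are used to balance vector bundles by Ran \cite{Ran}. The
reduction to two rank conditions comes from \cite{VD,DV}. What we add is the
choice of $G(\la)$ and the direct argument that it permits. This choice uses
distinct points of the field. That costs nothing in the genericity theorem,
which is a statement over $\RR$ and $\CC$, but we do not reprove the theorem of
\cite{DDMV} over arbitrary fields.

Section \ref{sec.prelim} fixes the notation and states Forney's theorem. Section
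\ref{sec.trimmed} collects the properties of trimmed Sylvester matrices that we
need, and Section \ref{sec.full} characterizes the polynomial matrices for which
all of them have full rank. The construction and the main theorem are in Section
\ref{sec.generic}. Section \ref{sec.robust}, on which the main theorem does not
depend, derives the perturbation bounds, and Section \ref{sec.concl} contains
the conclusions. No result of \cite{DDMV,DV,VD} is used in any proof.

\section{Preliminaries on minimal bases and the space $\Fd$}\label{sec.prelim}

Throughout, $\FF$ is $\RR$ or $\CC$, $m$ and $n$ are positive integers, and
$\ud=(d_1,\ldots,d_m)$ is a list of nonnegative integers which, as in \cite{DV},
are not all zero. We set
\begin{equation}\label{eq.abt}
D:=\sum_{i=1}^m d_i,\qquad a:=\lfloor D/n\rfloor,\qquad
b:=\lceil D/n\rceil\ge1,\qquad t:=nb-D .
\end{equation}
The number $b$ is called $k'$ in \cite{DV}. We write $s_+:=\max\{s,0\}$ and
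$\deg 0:=-\infty$. For an integer $k$, the space of scalar polynomials of degree
less than $k$ is denoted by $\cP_k$, so $\dim\cP_k=k_+$.

The linear space of $m\times(m+n)$ polynomial matrices whose $i$th row has
degree at most $d_i$, for each $i$, is denoted by $\Fd$. For $M(\la)$ in this
space, $M_{\ud}$ is the constant matrix whose $i$th row is the coefficient of
$\la^{d_i}$ in the $i$th row of $M(\la)$. The norm $\|\cdot\|$ of a polynomial
vector or matrix is the Euclidean norm of the list of all its coefficients. A
subset of $\Fd$ is \emph{algebraic} if it is the common zero set of finitely
many polynomials in these coefficients, and it is \emph{proper} if it is not the
whole space.

A \emph{minimal basis} of a subspace of $\FF(\la)^p$ is a basis of polynomial
vectors with the least possible sum of degrees. These degrees depend only on the
subspace and are its \emph{minimal indices}. The \emph{right minimal indices} of
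a polynomial matrix are those of its right null space over $\FF(\la)$. A matrix
is called a minimal basis if its rows are a minimal basis of their span. Two
minimal bases $M(\la)$ and $N(\la)$, of sizes $m\times(m+n)$ and $n\times(m+n)$,
are \emph{dual} if $M(\la)N(\la)^T=0$. The only result on polynomial matrices
that the proof of the main theorem quotes is the following part of
\cite[Main Theorem]{For75}.

\begin{theorem}[Forney]\label{thm.forney}
Let $z_1,\ldots,z_r$ be polynomial vectors of degrees $\veps_1,\ldots,\veps_r$
that are linearly independent over $\FF(\la)$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] They are a minimal basis of their span.
\item[\rm(b)] Their values at each $\la_0\in\CC$ are linearly independent, and
so are their leading coefficient vectors.
\item[\rm(c)] Whenever $x=\sum_j u_jz_j$, with $u_j\in\FF(\la)$, is a polynomial
vector, all the $u_j$ are polynomials and $\deg x=\max_j(\deg u_j+\veps_j)$.
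\end{itemize}
\end{theorem}

\section{Trimmed Sylvester matrices as multiplication maps}\label{sec.trimmed}

The trimmed Sylvester matrices are obtained in \cite{DV} by deleting zero rows
from block Toeplitz matrices. The next definition gives the same matrices up to
the order of the rows, which affects neither ranks nor singular values.

\begin{definition}\label{def.trimmed}
Let $M(\la)\in\Fd$ and $k\ge0$. The $k$th trimmed Sylvester matrix $T_k=T_k(M)$
is the matrix, in the monomial bases, of the linear map
\[
\cP_k^{\,m+n}\longrightarrow\cW_k:=\cP_{k+d_1}\times\cdots\times\cP_{k+d_m},
\qquad x(\la)\longmapsto M(\la)x(\la).
\]
\end{definition}

We identify $T_k$ with this map. It has $km+D$ rows and $k(m+n)$ columns, and
its entries depend linearly on $M(\la)$. The map $T_0$ is trivially injective.

\begin{lemma}\label{lem.basic}
Let $M(\la)\in\Fd$ have right minimal indices $\veps_1,\ldots,\veps_r$, and let
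$k\ge1$.
\begin{itemize}
\item[\rm(a)] $\dim\ker T_k=\sum_{j=1}^r(k-\veps_j)_+$.
\item[\rm(b)] If $T_k$ is injective, so is $T_{k-1}$. If $T_k$ is surjective, so
is $T_{k+1}$.
\item[\rm(c)] If $T_k$ is surjective, then $\rank M_{\ud}=m$ and $M(\la)$ is a
minimal basis with row degrees $d_1,\ldots,d_m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $z_1,\ldots,z_r$ be a minimal basis of the right null space, with
$\deg z_j=\veps_j$. By Theorem \ref{thm.forney}-(c), $\ker T_k$ consists of the
sums $\sum_j u_jz_j$ with $u_j\in\cP_{k-\veps_j}$.

(b) We have $\ker T_{k-1}\subseteq\ker T_k$. If $T_k$ is surjective, the image
of $T_{k+1}$ contains $\cW_k+\la\cW_k=\cW_{k+1}$.

(c) Let $e_1,\ldots,e_m$ be the columns of $I_m$. Solving $Mx=e_i$ for each $i$
gives a polynomial right inverse of $M(\la)$, so $M(\la)$ and every $M(\la_0)$
have rank $m$. Next solve $Mx=\la^{k+d_i-1}e_i$ with $\deg x<k$. The coefficient
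$x_{k-1}$ of $\la^{k-1}$ in $x$ satisfies $M_{\ud}\,x_{k-1}=e_i$, and therefore
$\rank M_{\ud}=m$. Hence the row degrees are the $d_i$, the leading coefficient
vectors are the rows of $M_{\ud}$, and Theorem \ref{thm.forney}-(b) applies.
\end{proof}

\section{Polynomial matrices with full-trimmed-Sylvester-rank}\label{sec.full}

Following \cite{DV}, we say that $M(\la)\in\Fd$ has
\emph{full-trimmed-Sylvester-rank} if every $T_k$ has full rank. The number of
columns of $T_k$ minus its number of rows is $kn-D$, so this means that
\begin{equation}\label{eq.full}
\dim\ker T_k=(kn-D)_+\qquad\text{for all }k\ge1 .
\end{equation}
In this section we compare \eqref{eq.full} with Lemma \ref{lem.basic}-(a).

Up to order, there is exactly one list of $n$ integers that have sum $D$ and
differ by at most one. It has $t$ entries equal to $b-1$ and $n-t$ entries equal
to $b$, and we call it the \emph{almost homogeneous list}. If
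$\veps_1,\ldots,\veps_n$ is this list and $k$ is an integer, then no two of the
numbers $k-\veps_j$ have opposite signs, and so
\begin{equation}\label{eq.signs}
\sum_j(k-\veps_j)_+=(kn-D)_+ .
\end{equation}
The next result contains \cite[Lemma 5.2-(b),(c) and Theorem 5.3]{DV}.

\begin{theorem}\label{thm.char}
For $M(\la)\in\Fd$, and $a,b$ as in \eqref{eq.abt}, the following are
equivalent.
\begin{itemize}
\item[\rm(a)] $M(\la)$ has full-trimmed-Sylvester-rank.
\item[\rm(b)] $T_a$ is injective and $T_b$ is surjective.
\item[\rm(c)] The right minimal indices of $M(\la)$ form the almost homogeneous
list.
\end{itemize}
In this case $\rank M_{\ud}=m$, $M(\la)$ is a minimal basis with row degrees
$d_1,\ldots,d_m$, and its dual minimal bases have degree $b$.
\end{theorem}

\begin{proof}
Full rank of $T_k$ means injectivity for $k\le a$ and surjectivity for $k\ge b$,
and these two ranges cover all $k$. Thus (a) and (b) are equivalent by Lemma
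\ref{lem.basic}-(b).

By \eqref{eq.full} and Lemma \ref{lem.basic}-(a), statement (a) says that the
right minimal indices satisfy \eqref{eq.signs} for all $k\ge1$. So (c) implies
(a). Conversely, \eqref{eq.signs} for large $k$ shows that there are $n$ indices
and that their sum is $D$. If $\veps_i<k<\veps_j$ for some integer $k$, the left
side of \eqref{eq.signs} would exceed both $0$ and $kn-D$. Hence the indices
differ by at most one.

The last assertion follows from (b), Lemma \ref{lem.basic}-(c), and (c).
\end{proof}

\begin{remark}
The rest of the eigenstructure of such a matrix follows as in
\cite[Theorem 5.4]{DV}. A minimal basis has no finite elementary divisors and no
left minimal indices. If $d=\max_i d_i$, then
$\la^dM(1/\la)=\diag(\la^{d-d_i})H(\la)$, where $H(\la)$ is polynomial and
$H(0)=M_{\ud}$. Adding constant rows turns $H(\la)$ into a square matrix that is
invertible at $0$, so the degrees of the infinite elementary divisors are the
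positive numbers among the $d-d_i$.
\end{remark}

\section{Genericity of full-trimmed-Sylvester-rank}\label{sec.generic}

We have not yet shown that any matrix satisfies the conditions of Theorem
\ref{thm.char}. The following lemma does this, and takes the place of the
existence theorem of \cite{DDMV}.

\begin{lemma}\label{lem.poles}
Let $\veps_1,\ldots,\veps_n$ be nonnegative integers with sum $D$. There is a
matrix $M^\circ(\la)\in\Fd$ such that
$\dim\ker T_k(M^\circ)=\sum_{j=1}^n(k-\veps_j)_+$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Split a set of $D$ elements into parts $A_i$ of sizes $d_i$, and also into parts
$B_j$ of sizes $\veps_j$, where empty parts are allowed. Put
$c_{ij}:=|A_i\cap B_j|$ and
\[
f_{ij}:=(\la-i-j)^{c_{ij}},\qquad p_i:=\prod_{j=1}^n f_{ij},\qquad
q_j:=\prod_{i=1}^m f_{ij},
\]
so that $\deg p_i=d_i$ and $\deg q_j=\veps_j$. With the $m\times n$ matrix
$G:=[1/f_{ij}]$, define
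\[
M^\circ:=\diag(p_1,\ldots,p_m)\begin{bmatrix}-I_m&G\end{bmatrix}\in\Fd .
\]
Its right null vectors are the vectors
$\left[\begin{smallmatrix}Gy\\ y\end{smallmatrix}\right]$. Let $y$ be
polynomial. The $i$th entry of $Gy$ is $\sum_j y_j/f_{ij}$, and no two terms of
this sum have a finite pole in common. So $Gy$ is polynomial if and only if
$f_{ij}$ divides $y_j$ for all $i$ and $j$, and in that case
$\deg(Gy)\le\deg y$. Since $f_{1j},\ldots,f_{mj}$ are pairwise coprime, the
condition is that $q_j$ divides $y_j$ for all $j$. Therefore
$\ker T_k(M^\circ)$ is parametrized by the independent choices
$y_j\in q_j\cP_{k-\veps_j}$, $j=1,\ldots,n$.
\end{proof}

The main theorem, which is \cite[Theorem 6.2]{DV} together with its consequences
for minimal bases, now follows.

\begin{theorem}\label{thm.main}
Let $\FF=\RR$ or $\CC$, let $m,n\ge1$ and $\ud\ne0$, and let $b,t$ be as in
\eqref{eq.abt}.
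\begin{itemize}
\item[\rm(a)] The matrices without full-trimmed-Sylvester-rank form a proper
algebraic subset of $\Fd$.
\item[\rm(b)] The matrices with full-trimmed-Sylvester-rank form an open and
dense subset of $\Fd$. Each such $M(\la)$ is a minimal basis with
$\rank M_{\ud}=m$ and row degrees $d_1,\ldots,d_m$. Of its $n$ right minimal
indices, $t$ are equal to $b-1$ and $n-t$ are equal to $b$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm.char}-(b), the set in (a) is the common zero set of the
products $\mu\nu$, where $\mu$ is a maximal minor of $T_a$ (with $\mu=1$ if
$a=0$) and $\nu$ is a maximal minor of $T_b$. So it is algebraic, and in
particular closed. Apply Lemma \ref{lem.poles} to the almost homogeneous list.
By \eqref{eq.signs}, $M^\circ$ satisfies \eqref{eq.full}, so the set is proper.

Choose a product $\mu\nu$ that is nonzero at $M^\circ$. For any $M\in\Fd$, its
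value at $M+s(M^\circ-M)$ is a nonzero polynomial in $s$, and hence does not
vanish for small $s\ne0$. This proves density. The remaining assertions are in
Theorem \ref{thm.char}.
\end{proof}

For $\FF=\CC$, algebraic sets are taken in \cite{DV} with respect to the real
and imaginary parts of the coefficients. That version of (a) follows by taking
the real and imaginary parts of the equations $\mu\nu=0$.

\begin{remark}\label{rem.dual}
Lemma \ref{lem.poles} also yields the existence theorem of \cite{DDMV} over
$\RR$ and $\CC$. For any list $\veps_1,\ldots,\veps_n$ as in the lemma and large
$k$, the nullity of $T_k(M^\circ)$ is $kn-D$, so this map is surjective. By
Lemma \ref{lem.basic}-(c), $M^\circ$ is a minimal basis with row degrees $d_i$.
Exchanging the two lists replaces $G$ by $G^T$ and produces, up to the order and
the signs of the columns,
\[
N^\circ:=\diag(q_1,\ldots,q_n)\begin{bmatrix}G^T&I_n\end{bmatrix}.
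\]
Thus $N^\circ$ is a minimal basis with row degrees $\veps_j$, and clearly
$M^\circ(N^\circ)^T=0$.
\end{remark}

\begin{example}
Let $m=n=2$ and $\ud=(1,4)$, so that the almost homogeneous list is $(2,3)$.
Take $[c_{ij}]=\left[\begin{smallmatrix}1&0\\1&3\end{smallmatrix}\right]$ and
write $u=\la-2$, $v=\la-3$, $w=(\la-4)^3$. Then
\[
G=\begin{bmatrix}1/u&1\\1/v&1/w\end{bmatrix},\quad
M^\circ=\begin{bmatrix}-u&0&1&u\\0&-vw&w&v\end{bmatrix},\quad
N^\circ=\begin{bmatrix}v&u&uv&0\\w&1&0&w\end{bmatrix}.
\]
The $9\times8$ matrix $T_2(M^\circ)$ has nullity $0$ and the $11\times12$ matrix
$T_3(M^\circ)$ has nullity $1$, as Theorem \ref{thm.char}-(b) requires.
\end{example}

\section{Robustness and perturbations of the dual minimal bases}
\label{sec.robust}

This section proves the quantitative results that accompany the genericity
theorem in \cite{DV}. As in \cite{VD,DV}, each vector of the dual basis receives
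the correction of least norm. We write this correction as an orthogonal
projection and estimate it with a standard argument on subspaces of equal
dimension (see \cite{SS}), which is included below.

Let $\|\cdot\|_2$ be the spectral norm, and let $\sigma_{\min}$ be the smallest
of the $\min\{p,q\}$ singular values of a $p\times q$ matrix. A matrix of full
rank keeps full rank under perturbations of spectral norm less than its
$\sigma_{\min}$. For $M(\la)$ with full-trimmed-Sylvester-rank, put
\[
\gamma_0:=\infty,\qquad
\gamma_k:=\frac{\sigma_{\min}(T_k(M))}{\sqrt{k}}\quad(k\ge1),\qquad
\theta:=\min\{\gamma_{a+1},\gamma_{b+1}\}.
\]

\begin{theorem}\label{thm.pert}
Let $M(\la)\in\Fd$ have full-trimmed-Sylvester-rank, let $N(\la)$ be a minimal
basis dual to it, and let $N_{hr}$ be the matrix of leading coefficient vectors
of the rows of $N(\la)$. Let $\wt M(\la)\in\Fd$ satisfy
\[
\delta:=\|T_1(M)-T_1(\wt M)\|_2<\min\{\gamma_a,\gamma_b\}.
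\]
\begin{itemize}
\item[\rm(a)] $\wt M(\la)$ has full-trimmed-Sylvester-rank.
\item[\rm(b)] If also $\delta<\theta\,\sigma_{\min}(N_{hr})/\|N\|$, then
$\wt M(\la)$ has a dual minimal basis $\wt N(\la)$ with the same row degrees as
$N(\la)$, depending real-analytically on $\wt M(\la)$, such that
\begin{equation}\label{eq.bound}
\frac{\|N-\wt N\|}{\|N\|}\le\frac{\delta}{\theta}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
If $x=\sum_{s=0}^{k-1}\la^sx_s$, then
$\|(M-\wt M)x\|\le\delta\sum_s\|x_s\|\le\sqrt{k}\,\delta\,\|x\|$. Hence
\begin{equation}\label{eq.norm}
\|T_k(M)-T_k(\wt M)\|_2\le\sqrt{k}\,\delta .
\end{equation}
So $T_a$ and $T_b$ keep full rank, and Theorem \ref{thm.char} gives (a).

To prove (b), let $x$ be the $j$th column of $N^T$, let $\veps_j\in\{a,b\}$ be
its degree, and let $k=\veps_j+1\ge b$. Both $T=T_k(M)$ and $\wt T=T_k(\wt M)$
are surjective. Their kernels thus have equal dimensions, and the orthogonal
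projectors onto them are
\[
P=I-T^*(TT^*)^{-1}T,\qquad \wt P=I-\wt T^*(\wt T\wt T^*)^{-1}\wt T .
\]
If the columns of $U$ and $\wt U$ are orthonormal bases of the two kernels, then
$U^*\wt U$ is square, and $\|(I-\wt P)P\|_2^2$ and $\|(I-P)\wt P\|_2^2$ are both
equal to $1-\sigma_{\min}(U^*\wt U)^2$. Using $\wt T\wt P=0$ and
\eqref{eq.norm}, we get
\[
\|(I-\wt P)P\|_2=\|(I-P)\wt P\|_2
=\|T^*(TT^*)^{-1}(T-\wt T)\wt P\|_2\le\delta/\gamma_k\le\delta/\theta .
\]
Take $\wt Px$ as the $j$th column of $\wt N^T$. It is a null vector of $\wt M$
of degree at most $\veps_j$, and it is real-analytic in $\wt M$ by the formula
for $\wt P$. Since $Px=x$, we have $\|x-\wt Px\|\le(\delta/\theta)\|x\|$, and
summing squares over $j$ gives \eqref{eq.bound}.

In particular $\|N-\wt N\|<\sigma_{\min}(N_{hr})$. The limit of
$\diag(\la^{-\veps_j})\wt N(\la)$ as $\la\to\infty$ differs from $N_{hr}$ by at
most $\|N-\wt N\|$ in norm, so it has rank $n$. The rows of $\wt N$ are
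therefore independent over $\FF(\la)$ and have degrees
$\veps_1,\ldots,\veps_n$. By (a) and Theorem \ref{thm.char}, $\wt M$ is a
minimal basis and these are its right minimal indices. Hence $\wt N$ is a
minimal basis dual to $\wt M$.
\end{proof}

\begin{remark}
Part (a) is \cite[Theorem 7.3]{DV}. In all three cases of
\cite[Theorem 8.1]{DV}, the constants defined there are
$\theta_1=\min\{\gamma_a,\gamma_b,\theta\}$ and $\theta_2=\theta$. That theorem
assumes $\delta<\frac12\theta_1\sigma_{\min}(N_{hr})/\|N\|$ and bounds the
relative change of $N(\la)$ by $2\delta/\theta_2$. Because
$\sigma_{\min}(N_{hr})\le\|N\|$, part (b) applies on a ball of at least twice
that radius and gives half that bound.
\end{remark}

\section{Conclusions}\label{sec.concl}

The genericity theorem of \cite{DV} for real and complex polynomial matrices
with bounded row degrees has been reduced to three observations. One surjective
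trimmed Sylvester matrix forces a polynomial matrix to be a minimal basis. Full
rank of all of them amounts to the identity \eqref{eq.signs}, which singles out
the almost homogeneous right minimal indices. Finally, a matrix satisfying this
identity is obtained by clearing the denominators of a rational matrix with
separated poles. The same matrix gives explicit real dual minimal bases with any
prescribed row degrees of equal positive sum. In addition, orthogonal projection
onto the perturbed null spaces gives the perturbation theorem for the bases dual
to full-trimmed-Sylvester-rank matrices with better constants.

\begin{thebibliography}{99}

\bibitem{BKAK} R.~R. Bitmead, S.-Y. Kung, B.~D.~O. Anderson, and T.~Kailath.
Greatest common divisors via generalized Sylvester and Bezout matrices.
\emph{IEEE Trans. Automat. Control}, 23:1043--1047, 1978.

\bibitem{DDMV} F.~De Ter\'an, F.~M. Dopico, D.~S. Mackey, and P.~Van Dooren.
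Polynomial zigzag matrices, dual minimal bases, and the realization of
completely singular polynomials. \emph{Linear Algebra Appl.}, 488:460--504, 2016.

\bibitem{DV} F.~M. Dopico and P.~Van Dooren. Robustness and perturbations of
minimal bases II: The case with given row degrees. \emph{Linear Algebra Appl.},
576:268--300, 2019. Results are numbered as in arXiv:1712.03816 (December 2017).

\bibitem{For75} G.~D. Forney, Jr. Minimal bases of rational vector spaces, with
applications to multivariable linear systems. \emph{SIAM J. Control},
13:493--520, 1975.

\bibitem{GLZ} E.~Guerrini, R.~Lebreton, and I.~Zappatore. On the uniqueness of
simultaneous rational function reconstruction. arXiv:2002.08748, 2020.

\bibitem{Kai80} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, Englewood
Cliffs, NJ, 1980.

\bibitem{LL} F.~Lin and T.~Lysek. The locally free locus of Quot schemes on
$\mathbb{P}^1$. arXiv:2512.13386, 2025.

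\bibitem{Man} S.~Mandal. On the loci of morphisms from $\mathbb{P}^1$ to
$G(r,n)$ with fixed splitting type of the restricted universal sub-bundle or
quotient bundle. arXiv:1908.09978, 2019.

\bibitem{Ran} Z.~Ran. Balanced rational curves and minimal rational
connectedness of Fano hypersurfaces. arXiv:2008.01235, 2020.

\bibitem{SS} G.~W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}.
Academic Press, Boston, 1990.

\bibitem{VD} P.~Van Dooren and F.~M. Dopico. Robustness and perturbations of
minimal bases. \emph{Linear Algebra Appl.}, 542:246--281, 2018.

\end{thebibliography}

\end{document}
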